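# Conjugate generative Bayesian optimization: kernel-bandit regret rates from utility-weighted likelihood training

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Bayesian optimization refits a generative model to its own samples, weighted by their utilities, and draws the next batch from the result. We show that, with a suitable model, this loop attains the regret rate of the best surrogate-based kernel methods. The model tilts a prior $p_0$ by a random function drawn from a conjugate distribution. It is trained by online expectation-maximization with non-negative weights, and it needs no regression, importance weights or exploration bonus. On a finite domain $\mathcal X$, for bounded utilities whose expectations peak at $x^*$ and lie in a known ball of a reproducing kernel Hilbert space, the expected regret after $N$ evaluations in batches of size $B$ is
$$O\Big(\sqrt{N\Gamma\log(1/p_0(x^*))}+B\Gamma\log(|\mathcal X|N)\Big),$$
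where $\Gamma\ge1$ bounds the information gain. For a fixed utility, the final model is itself near-optimal. For Matérn objectives with smoothness $\nu>1/2$, Gaussian noise and moderate batches, training only on samples that beat a bounded threshold is minimax optimal up to logarithms. In contrast, fitting the tilt directly by ridge-penalized weighted likelihood can need exponentially many evaluations, whatever the non-negative weights. Our bounds count objective evaluations and assume exact sampling and inference.

## 1 Introduction

Bayesian optimization (BO) usually fits a surrogate to the observations and maximizes an acquisition function derived from it. For large batches of discrete designs, it is attractive to generate candidates instead (Brookes et al., 2019; Steinberg et al., 2025). Oliveira et al. (2025) took this idea to its limit with generative BO (GenBO), which discards the surrogate. In its forward Kullback-Leibler (KL) version, an observation serves only as the weight of a training example. The same loop underlies the cross-entropy method and reward-weighted regression (Rubinstein, 1999; Peters & Schaal, 2007).

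It is unclear why this loop should explore, since it is only ever asked to reproduce designs it has already found. Oliveira et al. bound the error in approximating a fixed target distribution, at a rate polynomial in the size of the domain, and leave cumulative regret open. The domains that motivate the method are exponentially large. The central question is therefore whether weighted likelihood training can find a design of exponentially small prior probability as efficiently as a surrogate can.

We show that the answer depends on how the generative model is parameterized. Working on finite domains, with bounded utilities and exact inference, we prove the following.

1. For any prior and kernel, a conjugate latent-variable model has expected regret of order $\sqrt{N\Gamma\log(1/p_0(x^*))}$, plus a batch term, when the expected utilities peak at $x^*$ and have bounded kernel norm (Theorem 1). No coverage assumption is made. For a fixed utility, a matching bound holds for the last proposal, up to a logarithm.
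2. With $d$ bounded features, the same model can be trained by exact weighted maximum likelihood on its own latent samples. The regret is $\tilde O((d+\log(1/p_0(x^*)))\sqrt N)$, plus a batch term (Theorem 2).
3. Without the latent layer, ridge-penalized weighted likelihood can miss the optimum of a $d$-dimensional linear objective for $2^{\Omega(d)}$ evaluations (Theorem 3). Neither the non-negative weights nor a fixed exploration design can prevent this.

To our knowledge, Theorems 1 and 2 are the first regret bounds for training with non-negative likelihood weights that hold for general features and depend only logarithmically on the domain size and on the prior mass of the optimum.

## 2 Background

We seek a maximizer $x^*$ of $f:\mathcal X\to\mathbb R$, where $3\le|\mathcal X|<\infty$. In each of $T$ rounds we choose $B$ designs $x_{t,i}$, for a total of $N=BT$ evaluations. Each evaluation returns an independent observation $y_{t,i}$ whose distribution depends only on $x_{t,i}$ and has mean $f(x_{t,i})$.

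**Utilities and regret.** Before round $t$, a utility $u_t:\mathbb R\to[0,1]$ is chosen, possibly from past data. Its acquisition function is $a_t(x):=\mathbb E[u_t(y)\mid x]$. We study
$$R_N:=\mathbb E\sum_{t=1}^T\sum_{i=1}^B\big(a_t(x^*)-a_t(x_{t,i})\big).$$
For observations in $[0,1]$ and $u_t(y)=y$, this is the usual expected cumulative regret. Section 6.1 treats threshold utilities.

**BO with kernel models.** Let $k$ be a positive-semidefinite kernel. As the domain is finite, $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for some $\phi:\mathcal X\to\mathbb R^d$, where $d$ may be as large as $|\mathcal X|$. The ball of radius $S$ in the reproducing kernel Hilbert space (RKHS) consists of the functions $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le S$. For objectives of bounded norm, the best general regret bounds have order $\sqrt{N\gamma_N\log|\mathcal X|}$ up to logarithms in $N$ (Valko et al., 2013; Li & Scarlett, 2022). Here $\gamma_N$ is the maximum information gain (Appendix A).

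**Generative BO.** Given a prior $p_0$ with full support, define
$$p_\theta(x):=p_0(x)\,e^{\langle\theta,\phi(x)\rangle-A(\theta)},\qquad A(\theta):=\log\sum_xp_0(x)e^{\langle\theta,\phi(x)\rangle}.$$
With this model class and the forward KL loss, GenBO samples from $p_\theta$ after minimizing
$$\lambda\|\theta-\theta_0\|^2-\sum_i\omega_i\log p_\theta(x_i).\tag{1}$$
The weights $\omega_i\ge0$ are utilities, possibly multiplied by importance ratios.

## 3 A conjugate recipe for generative Bayesian optimization

We keep $p_\theta$ as a frozen decoder and learn a distribution over $\theta$.

**The model.** Fix real numbers $n,\sigma>0$ and let $\mathcal G:=\mathcal N(0,\sigma^2I)$. For a parameter $s\in\mathbb R^d$, define
$$\pi_s(d\theta):=e^{\langle s,\theta\rangle-nA(\theta)-F(s)}\,\mathcal G(d\theta),\qquad q_s(x):=\int p_\theta(x)\,\pi_s(d\theta),\tag{2}$$
where $F(s)$ normalizes $\pi_s$. A design is generated by drawing $\theta\sim\pi_s$ and then $x\sim p_\theta$.

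The family $\pi_s$ is conjugate to the decoder (Diaconis & Ylvisaker, 1979). If $s$ is a sum of $n$ feature vectors, $\pi_s$ is the posterior of a logistic Gaussian process density model after seeing those $n$ designs (Leonard, 1978). We never increase $n$, so the model's uncertainty does not collapse as data accumulate.

**Overview.** Algorithm 1 follows the GenBO template. It starts from the regularizer $\mathcal L_0(s):=\mathrm{KL}(\mathcal G\|\pi_s)$ and adds a loss $\ell_{t,i}$ for each sample. We take $\alpha B\le1$, so all weights are non-negative.

> **Algorithm 1: Conjugate GenBO**
>
> For $t=1,\dots,T$:
> 1. Fit the proposal: $s_t:=\arg\min_s\mathcal L_{t-1}(s)$.
> 2. Independently for $i=1,\dots,B$, draw $\theta_{t,i}\sim\pi_{s_t}$ and $x_{t,i}\sim p_{\theta_{t,i}}$.
> 3. Observe $u_{t,i}:=u_t(y_{t,i})$.
> 4. Set $\mathcal L_t:=\big(1-\alpha\sum_iu_{t,i}\big)\mathcal L_{t-1}+\alpha\sum_iu_{t,i}\,\ell_{t,i}$.

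### 3.1 Learning with the evidence lower bound

Our main loss is
$$\ell_{t,i}(s):=-\mathbb E_{\theta\sim\pi_{s_t}(\cdot\mid x_{t,i})}\log\big[\pi_s(\theta)\,p_\theta(x_{t,i})\big].\tag{3}$$
Up to a constant, this is the negative evidence lower bound on $\log q_s(x_{t,i})$, with the posterior frozen at the time of sampling. Algorithm 1 is then a utility-weighted form of online expectation-maximization (EM; Cappé & Moulines, 2009).

### 3.2 Learning with the exact likelihood

Alternatively, one can store the latent variable that produced each design and use
$$\ell_{t,i}(s):=-\log\big[\pi_s(\theta_{t,i})\,p_{\theta_{t,i}}(x_{t,i})\big].\tag{4}$$
This is the forward KL loss of GenBO, without importance weights, on the pairs $(\theta,x)$.

Up to constants, $\mathcal L_0(s)=F(s)$ and both losses equal $F(s)-\langle s,z_{t,i}\rangle$. Here $z_{t,i}$ is the posterior mean of $\theta$ given $x_{t,i}$ for (3), and $z_{t,i}=\theta_{t,i}$ for (4). The map $\nabla F$ is a bijection (Appendix B.1), so the minimizers exist and are unique. The latent mean $m_t:=\nabla F(s_t)$ satisfies
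$$m_1=0,\qquad m_{t+1}=m_t+v_t,\qquad v_t:=\alpha\sum_{i=1}^Bu_{t,i}(z_{t,i}-m_t).\tag{5}$$

## 4 Theoretical analysis

**Regularity assumptions.** We need one assumption on the problem.

**Assumption 1.** For a known $S>0$, almost surely, every $a_t$ is maximized at $x^*$ and has the form $a_t=c_t+\langle w_t,\phi(\cdot)\rangle$ with $c_t\in\mathbb R$ and $\|w_t\|\le S$.

Throughout, we set $\sigma^2:=S^2N/n$ and $\kappa:=\log(|\mathcal X|N)$. We let $H$ and $\Gamma\ge1$ be any numbers with
$$H\ge\log\frac1{p_0(x^*)},\qquad \Gamma\ge\max_\xi\ \tfrac12\log\det\Big(I+S^2N\,\mathbb E_{x\sim\xi}[\phi(x)\phi(x)^\top]\Big),\tag{6}$$
where $\xi$ ranges over distributions on $\mathcal X$. If $k(x,x)\le1$, one may take $\Gamma=\max\{1,3\gamma_{\lceil S^2N\rceil}\}$ (Appendix A).

Two lemmas explain the choice of model. Under the joint distribution $\pi_s(d\theta)p_\theta(x)$, write
$$m:=\mathbb E\theta,\quad C:=\mathrm{Cov}(\theta),\quad\Sigma:=\mathrm{Cov}(\phi(x)),\quad W:=\mathrm{Cov}(\mathbb E[\theta\mid x]).$$

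**Lemma 1.** For every $s$,
$$n\,\mathbb E\phi(x)=s-\frac m{\sigma^2},\qquad n\,\mathrm{Cov}(\theta,\phi(x))=I-\frac C{\sigma^2},\qquad(n\Sigma+\sigma^{-2}I)^{-1}\preceq C\preceq\sigma^2I.$$

**Lemma 2.** For every $s$, $\operatorname{tr}(C^{-1}W)\le5\Gamma/n$.

*Remark 1.* By Lemma 1, the mean of the update (5) is proportional to $w_t$, up to the ridge term $Cw_t/\sigma^2$. It is not damped by the covariance of the proposal. Lemma 2 bounds the noise of the update however concentrated the proposal has become. For illustration, take one-hot features and a flat base measure in place of $\mathcal G$. Then $p_\theta$ is Dirichlet distributed, and $\mathbb E[\theta\mid x]-m=e_x/(nq_s(x))$ modulo constant vectors. The E-step thus reproduces the classical importance-weighted bandit estimator.

**Theorem 1.** Let Assumption 1 hold. Run Algorithm 1 with loss (3), any $n>0$, and
$$\alpha:=\min\Big\{\frac13\sqrt{\frac nN},\ \frac1{4B\kappa}\Big\}.$$
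Let $K:=nH+3\Gamma$.

(a) $R_N\le4K/\alpha$. In particular, for $n=\Gamma/H$,
$$R_N\le\max\big\{48\sqrt{N\Gamma H},\ 64\,B\Gamma\kappa\big\}.$$

(b) If the utility is fixed, so that $a_t=a$ for all $t$, then the last proposal satisfies
$$a(x^*)-\mathbb E\,\mathbb E_{x\sim q_{s_T}}a(x)\le25\log(2T)\,\frac K{\alpha N}.$$

**Theorem 2.** Let Assumption 1 hold and let $k(x,x)\le1$ for all $x$. Set $\kappa':=2+\log(N(1+S^2N))$. Run Algorithm 1 with loss (4), $n=1$ and $\alpha:=\min\{1/(3\sqrt N),\,1/(2B\sqrt d\,\kappa')\}$. Then
$$R_N\le(H+\Gamma+d)\max\big\{12\sqrt N,\ 8B\sqrt d\,\kappa'\big\}.$$

**Optimality.** For a uniform prior, the leading term of Theorem 1 is the best general rate for surrogate-based methods quoted in Section 2. An informative prior replaces $\log|\mathcal X|$ in this term by $\log(1/p_0(x^*))$. Batches of size up to order $\sqrt{NH/\Gamma}/\kappa$ cost only a constant factor. When $H=O(d)$, the leading term of Theorem 2 is $\tilde O(d\sqrt N)$, the worst-case rate for linear objectives (Dani et al., 2008).

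**The role of the latent layer.** The decoder alone does not enjoy these guarantees. Call an algorithm *direct* if each query, including any initial data, is drawn in one of two ways:

- from a distribution fixed in advance for that query; or
- from $p_\theta$, where $\theta$ minimizes (1) over the designs already evaluated, for some $\omega_i\ge0$, $\lambda>0$ and $\|\theta_0\|_\infty\le d$.

The choice between the two, and the values of $\omega_i$, $\lambda$ and $\theta_0$, may depend arbitrarily on the past.

**Theorem 3.** For every $d\ge10$ there is a domain with $\log|\mathcal X|=O(d)$, a uniform prior and features $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|\le1$, such that the following holds. For every direct algorithm and every $N\le2^{d/2}/4$, there is a noiseless objective $f=\frac12+\langle w,\phi(\cdot)\rangle$ with values in $[0,1]$ and $\|w\|=\sqrt d/3$ whose optimum is missed by all $N$ queries with probability at least $1/2$. The expected regret on $f$ is at least $N/(6d)$.

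On the same instances, Theorem 1 gives regret $\tilde O(d\sqrt N+Bd^2)$. Theorem 3 covers the forward KL loss with any non-negative utility, with or without importance weights. It makes no claim about the balanced KL or preference losses of Oliveira et al. (2025). All proofs are in the appendix.

## 5 Related work

**Weighted likelihood training.** The view of reward weighting as EM goes back to Dayan & Hinton (1997), and Kober & Peters (2008) applied it to sampled parameters. Its links to natural gradients and mirror descent are known (Ollivier et al., 2017; Kunstner et al., 2021). Štrupl et al. (2022) prove global convergence with exact expectations. Wang et al. (2026) obtain rates for tabular softmax policies in the infinite-sample limit. We treat finitely many noisy samples on domains that cannot be enumerated.

**Guarantees for generative optimization.** The convergence rates of Steinberg et al. (2025) and Oliveira et al. (2025) rest on each design being sampled repeatedly. Oliveira (2026) proves sublinear regret for a randomized parametric model, trained as a regression surrogate and maximized. For contextual softmax-linear policies, Huang et al. (2026) bound samples and gradient steps polynomially in the base model's coverage coefficient, which is $1/p_0(x^*)$ here when the optimum is unique. Our dependence is logarithmic, but we count only evaluations. This distinction matters, because coverage can govern the computational cost when the prior is accessible only through samples (Foster et al., 2025).

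**Linear and kernel bandits.** The known algorithms with regret $\tilde O(\sqrt{N\gamma_N})$ that we are aware of use elimination (Valko et al., 2013; Li & Scarlett, 2022), or exponential weights with explicit reward estimates and an exploration design (Iwazaki, 2026; Zhang et al., 2026). We obtain that rate from likelihood training alone. Zimmert & Marinov (2024) avoid importance weights for unstructured bandits. Our potential argument follows the self-concordant approach of Abernethy et al. (2008), using the self-concordance of log-Laplace transforms from Bubeck & Eldan (2015). Closest in spirit, Lévy et al. (2025) realize self-concordant geometry by random perturbations on the cube and the ball, with an inverse-covariance estimator.

**Conjugate families.** The first identity in Lemma 1 is that of Diaconis & Ylvisaker (1979), with a Gaussian correction. Lemma 2 uses a bound on the Gibbs sampler between $\theta$ and $x$, whose spectrum Diaconis et al. (2008) computed for classical conjugate pairs. We also use the optimal design condition of Kiefer & Wolfowitz (1960) and the last-iterate argument of Shamir & Zhang (2013).

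## 6 Applications

### 6.1 Training on samples above a threshold

A common utility is the indicator $u_t(y)=\mathbb I[y\ge\tau_t]$, with $\tau_t$ set from past observations. Algorithm 1 then trains on the successes and discards everything else.

**Corollary 1.** Let $f$ lie in the unit ball of the Matérn RKHS on $[0,1]^D$, with smoothness $\nu>1/2$ and $k(x,x)=1$. Let the noise be Gaussian with known variance $\sigma_\epsilon^2>0$, and let the thresholds $\tau_t\in[-1,1]$ follow any rule based on earlier rounds. Run Algorithm 1 on a regular grid of mesh $N^{-2}$ with a uniform prior, tuned as in Theorem 1 for a suitable constant $S$. Its expected cumulative regret on $f$ is
$$\tilde O\Big(N^{\frac{\nu+D}{2\nu+D}}+BN^{\frac D{2\nu+D}}\Big).$$

For $B\le N^{\nu/(2\nu+D)}$, this matches the $\Omega(N^{(\nu+D)/(2\nu+D)})$ lower bound of Scarlett et al. (2017) up to logarithms.

### 6.2 Sequence design beyond the kernel

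The algorithm can also optimize objectives that its kernel cannot represent. Let $\mathcal X=\mathcal V^M$, and let $x^{j\to c}$ denote $x$ with position $j$ changed to $c$.

**Corollary 2.** Suppose that observations lie in $[0,1]$ and that
$$\sum_{j=1}^M\big(f(x^{j\to x_j^*})-f(x)\big)\ge f(x^*)-f(x)\qquad\text{for all }x.\tag{7}$$
Use $u_t(y)=y$, a uniform prior, the kernel $k(x,x')=\sum_j\mathbb I[x_j=x_j']$ and $S^2=M|\mathcal V|$. With the tuning of Theorem 1,
$$R_N=\tilde O\big(M\sqrt{|\mathcal V|N}+BM^2|\mathcal V|\big).$$

Condition (7) expresses diminishing returns. It holds for $f(x)=g(\sum_jh_j(x_j))$ with any unknown concave non-decreasing link $g$. It also holds for any monotone submodular function of the set $\{j:x_j=x_j^*\}$. Such objectives can have interactions of every order.

## 7 Conclusion

For expected utilities of bounded RKHS norm on a finite domain, a generative model trained on its own utility-weighted samples can match the regret rate of the best kernel surrogates. A conjugate latent layer achieves this, while direct fitting of the same decoder can be exponentially slow.

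Our bounds hold in expectation, and the tuning uses the horizon and the bounds $S$, $H$ and $\Gamma$. We assume exact sampling and inference. The latent distributions are log-concave and the training problem is convex, but both involve the decoder's partition function, which is tractable for mean-field and Markov models and not in general. Approximate inference and neural decoders with learned features remain open.

## A Information gain

Let $\gamma_J:=\max_{x_1,\dots,x_J}\frac12\log\det(I+[k(x_i,x_j)]_{i,j})$, and let $\Gamma_0$ be the maximum in (6). The inequality of arithmetic and geometric means gives
$$\Gamma_0\le\tfrac d2\log\big(1+S^2N\max_xk(x,x)/d\big).\tag{8}$$

If $k(x,x)\le1$ for all $x$, then also $\Gamma_0\le3\gamma_J$ for $J=\lceil S^2N\rceil$. To see this, set $V_0=I$ and $V_j=V_{j-1}+\phi(x_j)\phi(x_j)^\top$, where $x_j$ attains $b_j:=\max_x\|\phi(x)\|^2_{V_{j-1}^{-1}}$. The $b_j$ are non-increasing and at most one, so $b_j\le2\log(1+b_j)$. For any $\xi$,
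$$\log\det\big(I+J\,\mathbb E_\xi\phi\phi^\top\big)\le\log\det V_J+Jb_{J+1}\le\log\det V_J+\sum_{j\le J}b_j\le3\log\det V_J\le6\gamma_J.$$

## B Learning with conjugate generative models

### B.1 Main definitions

We write $\|v\|_P^2:=v^\top Pv$. The density of $\pi_s$ is proportional to $e^{-U}$, where
$$U(\theta):=nA(\theta)+\frac{\|\theta\|^2}{2\sigma^2}-\langle s,\theta\rangle,\qquad\nabla A(\theta)=\mathbb E[\phi(x)\mid\theta],\qquad\nabla^2A(\theta)=\mathrm{Cov}(\phi(x)\mid\theta).$$
Thus $\pi_s$ is strongly log-concave and $\nabla U$ grows at most linearly, which justifies the integrations by parts below.

The measure $e^{-nA}\mathcal G$ has full support and a finite Laplace transform. Hence $F$ is smooth, strictly convex and superlinear, and $s\mapsto m=\nabla F(s)$ is a bijection of $\mathbb R^d$. Let a star denote convex conjugation, and define
$$\Lambda_s(h):=\log\mathbb E_{\pi_s}e^{\langle h,\theta-m\rangle}=F(s+h)+F^*(m)-\langle s+h,m\rangle\ge0.$$
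Its conjugate is
$$\Lambda_s^*(v)=F^*(m+v)-F^*(m)-\langle s,v\rangle.\tag{9}$$

Our potential is
$$\Phi(s):=\mathrm{KL}(\pi_s\|\mathcal G)+n\,\mathbb E_{\pi_s}\log\frac1{p_\theta(x^*)}.$$
By (2), $F^*(m)=\langle s,m\rangle-F(s)=\mathrm{KL}(\pi_s\|\mathcal G)+n\mathbb E_{\pi_s}A$. With $s^*:=n\phi(x^*)$ and $H_*:=\log(1/p_0(x^*))$, it follows that
$$\Phi(s)=nH_*+F^*(m)-\langle s^*,m\rangle.\tag{10}$$

A subscript $t$ on $\Phi$, $C$, $W$ or $\Lambda$ means evaluation at $s_t$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and
$$r_t:=a_t(x^*)-\mathbb E_{x\sim q_{s_t}}a_t(x)\ge0,\qquad\beta:=\alpha B.$$
Then $R_N=B\sum_t\mathbb Er_t$. In Theorems 1 and 2, we have $\beta\le1/4$ and $\alpha^2\le n/(9N)$.

### B.2 Auxiliary results

We use four known facts.

- **(F1)** If $\pi\propto e^{-U}$ with $\nabla^2U\succ0$, then $\mathrm{Var}_\pi(g)\le\mathbb E_\pi\|\nabla g\|^2_{(\nabla^2U)^{-1}}$ for smooth $g\in L^2(\pi)$ (Brascamp & Lieb, 1976).
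- **(F2)** A centered real log-concave variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck & Eldan, 2015, Lemma 2).
- **(F3)** A log-concave vector satisfies $\mathbb P\big[\|Z\|>b\,(\mathbb E\|Z\|^2)^{1/2}\big]\le e^{1-b}$ for $b>1$ (Lovász & Vempala, 2007, Lemma 5.17).
- **(F4)** $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^g$ (the Donsker-Varadhan inequality).

**Lemma 3.** (a) If $\|v\|_{C^{-1}}\le1/2$, then $\Lambda_s^*(v)\le\|v\|^2_{C^{-1}}$. (b) If a distribution $\nu$ has mean $m+v$, then $\Lambda_s^*(v)\le\mathrm{KL}(\nu\|\pi_s)$.

*Proof.* Fix $h\ne0$, and let $g(\tau):=\Lambda_s(\tau h)$ and $b:=\|h\|_C$. Then $g''(\tau)$ and $g'''(\tau)$ are the second and third central moments of $\langle h,\theta\rangle$ under $\pi_{s+\tau h}$. This variable is log-concave, so (F2) shows that $(g'')^{-1/2}$ is 1-Lipschitz. Hence $g''(\tau)\ge b^2/(1+b\tau)^2$ for $\tau\ge0$. Integrating twice gives $\Lambda_s(h)\ge b-\log(1+b)$. For $r:=\|v\|_{C^{-1}}\le1/2$, we get
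$$\Lambda_s^*(v)\le\sup_{b\ge0}\{rb-b+\log(1+b)\}=-r-\log(1-r)\le r^2.$$
Part (b) is (F4) applied to $\langle h,\theta-m\rangle$. ∎

**Lemma 4.** (a) $\Phi(s)\ge\Lambda_s(s^*-s)$. (b) For $\|w\|\le S$ and any $h$,
$$|\langle m,w\rangle|\le\sigma S\big(\Phi(s)+\tfrac12\big),\qquad\langle h,Cw\rangle\le\sigma S\big(2\Lambda_s(h)+\tfrac12\big).$$
(c) $\Phi_1\le nH+\Gamma$.

*Proof.* (a) We have $F(s^*)=\log\mathbb E_{\mathcal G}\big[(p_\theta(x^*)/p_0(x^*))^n\big]\le nH_*$. Now compare (10) with the definition of $\Lambda_s$.

(b) Applying (F4) to $\langle m,\theta\rangle/\sigma^2$ gives $\Phi(s)\ge\mathrm{KL}(\pi_s\|\mathcal G)\ge\|m\|^2/(2\sigma^2)$. So $\|m\|\le\sigma\sqrt{2\Phi(s)}\le\sigma(\Phi(s)+\frac12)$, which proves the first bound. For the second, (F1) gives $C\preceq\sigma^2I$, so $v:=Cw/(2\sigma S)$ has $\|v\|_{C^{-1}}\le1/2$. By Lemma 3(a), $\langle h,v\rangle\le\Lambda_s(h)+\Lambda_s^*(v)\le\Lambda_s(h)+\frac14$.

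(c) Since $m_1=0$ and $F^*(0)=-\inf F$, it suffices to show that $F\ge-\Gamma$. Let $\xi$ attain the maximum in (6). Recall that $n\sigma^2=S^2N$, and set
$$V:=I+n\sigma^2\,\mathbb E_\xi\phi\phi^\top,\qquad b:=\operatorname{tr}(I-V^{-1}).$$
Differentiating $\log\det V$ as $\xi$ moves towards a point mass gives $n\sigma^2\|\phi(x)\|^2_{V^{-1}}\le b$ for all $x$. For $\nu:=\mathcal N(0,\sigma^2V^{-1})$, Jensen's inequality gives
$$n\mathbb E_\nu A\le n\log\sum_xp_0(x)\,e^{\sigma^2\|\phi(x)\|^2_{V^{-1}}/2}\le\frac b2.$$
Also, $\mathrm{KL}(\nu\|\mathcal G)=\frac12\log\det V-\frac b2$. As $\nu$ is centered, (F4) yields $F(s)\ge-n\mathbb E_\nu A-\mathrm{KL}(\nu\|\mathcal G)\ge-\Gamma$ for every $s$. ∎

### B.3 Main results

*Proof of Lemma 1.* Integration by parts gives
$$\mathbb E\nabla U=0,\qquad\mathbb E[(\theta-m)\nabla U^\top]=I,\qquad\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U.$$
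Substituting $\nabla U=n\mathbb E[\phi(x)\mid\theta]+\theta/\sigma^2-s$ in the first two equations gives the two identities.

The joint covariance of $(\theta,\nabla U)$ is positive semidefinite, so $C\succeq(\mathbb E\nabla^2U)^{-1}$. By the law of total covariance, $\mathbb E\nabla^2U\preceq n\Sigma+\sigma^{-2}I$. The upper bound on $C$ is (F1) for linear functions. ∎

*Proof of Lemma 2.* We prove two upper bounds on $W$ and combine them. Let $P$ map a centered function $h(x)$ to the centered function $\mathbb E[h\mid\theta]$. Its adjoint, between the corresponding $L^2$ spaces, is $P^\dagger g=\mathbb E[g\mid x]$.

*Step 1.* We have $\nabla(Ph)=\mathrm{Cov}(\phi,h\mid\theta)$ and $\nabla^2U\succeq n\,\mathrm{Cov}(\phi\mid\theta)$. By Cauchy-Schwarz,
$$\|\nabla(Ph)\|^2_{(\nabla^2U)^{-1}}\le\sup_z\big\{2\,\mathrm{Cov}(\langle z,\phi\rangle,h\mid\theta)-n\,\mathrm{Var}(\langle z,\phi\rangle\mid\theta)\big\}\le\frac{\mathrm{Var}(h\mid\theta)}n.$$
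Thus (F1) gives $n\,\mathrm{Var}(Ph)\le\mathbb E\,\mathrm{Var}(h\mid\theta)=\mathrm{Var}(h)-\mathrm{Var}(Ph)$. So $\|P^\dagger\|^2=\|P\|^2\le1/(n+1)$. Applying $P^\dagger$ to centered linear functions of $\theta$ shows that
$$W\preceq C/(n+1).\tag{11}$$

*Step 2.* The posterior given $x$ has potential $U(\theta)-\log p_\theta(x)$. The gradient of this potential has posterior mean zero, which reads
$$\sigma^{-2}\,\mathbb E[\theta\mid x]=s+\phi(x)-(n+1)\,\mathbb E[\nabla A(\theta)\mid x].$$
Subtract the means and take the inner product with a vector $z$. For $h:=\langle z,\phi-\mathbb E\phi\rangle$, we obtain
$$\langle z,\mathbb E[\theta\mid x]-m\rangle=\sigma^2\big(h-(n+1)P^\dagger Ph\big)(x).$$
By Step 1, the self-adjoint operator $(n+1)P^\dagger P$ has spectrum in $[0,1]$. Therefore
$$W\preceq\sigma^4\Sigma.\tag{12}$$

*Step 3.* Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $n\sigma^2\Sigma$. By (12) and Lemma 1,
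$$\frac{z^\top Wz}{z^\top Cz}\le\frac{\sigma^4z^\top\Sigma z}{z^\top(n\Sigma+\sigma^{-2}I)^{-1}z}.$$
By the min-max principle, the $j$th largest eigenvalue of $C^{-1}W$ is at most $\zeta_j(1+\zeta_j)/n$. By (11), it is also at most $1/n$. Checking $\zeta\le1/2$ and $\zeta\ge1/2$ separately shows that $\min\{1,\zeta(1+\zeta)\}\le\frac52\log(1+\zeta)$. Hence
$$n\operatorname{tr}(C^{-1}W)\le\tfrac52\log\det(I+n\sigma^2\Sigma)\le5\Gamma,$$
where the last step uses $\Sigma\preceq\mathbb E_{q_s}\phi\phi^\top$. ∎

**Lemma 5.** With the loss and parameters of Theorem 1, if $x^*$ maximizes $a_t$, then
$$\mathbb E_t\Lambda_t^*(v_t)\le\beta^2r_t+\frac1T\Big(\frac{5\Gamma}9+\frac14\Big).$$

*Proof.* Given the past, the $B$ terms of $v_t$ are independent and identically distributed, and
$$\mathbb E_tv_t=\beta\,\mathrm{Cov}(\theta,a_t(x)).\tag{13}$$
By Cauchy-Schwarz, $\|\mathrm{Cov}(\theta,a_t(x))\|^2_{C_t^{-1}}\le\mathrm{Var}(a_t(x))$. This variance is at most $r_t$, since $0\le a_t(x^*)-a_t(x)\le1$. Lemma 2 now gives
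$$\mathbb E_t\|v_t\|^2_{C_t^{-1}}\le\beta^2r_t+\alpha^2B\operatorname{tr}(C_t^{-1}W_t)\le\beta^2r_t+\frac{5\Gamma}{9T}.\tag{14}$$

It remains to control large steps. Write $q:=q_{s_t}$. The posterior given $x$ has density $p_\theta(x)/q(x)\le1/q(x)$ with respect to $\pi_{s_t}$. By Lemma 3(b), $\Lambda_t^*(z_{t,i}-m_t)\le\log(1/q(x_{t,i}))$. The vector $v_t$ is a convex combination of $0$ and the vectors $z_{t,i}-m_t$, and $\Lambda_t^*(0)=0$. Convexity and $\beta\kappa\le1/4$ give
$$\Lambda_t^*(v_t)\le\alpha\sum_i\log\frac1{q(x_{t,i})}\le\frac14+Y_t,\qquad Y_t:=\alpha\sum_i\Big(\log\frac{e^{-\kappa}}{q(x_{t,i})}\Big)_+.$$
Use this bound when $\|v_t\|_{C_t^{-1}}>1/2$, and Lemma 3(a) otherwise. In both cases $\Lambda_t^*(v_t)\le\|v_t\|^2_{C_t^{-1}}+Y_t$. Finally, $(\log b)_+\le b$ for $b>0$, so
$$\mathbb E_tY_t\le\alpha B|\mathcal X|e^{-\kappa}=\frac\alpha T\le\frac1{4T}.\qquad∎$$

*Proof of Theorem 1(a).* We use only that $x^*$ maximizes $a_t$, and that some $w_t$ with $\|w_t\|\le S$ satisfies, under the model of round $t$,
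$$\mathrm{Cov}(\theta,a_t(x))=\mathrm{Cov}(\theta,\langle w_t,\phi(x)\rangle),\qquad\langle w_t,\phi(x^*)-\mathbb E\phi(x)\rangle\ge r_t.\tag{15}$$
Assumption 1 implies these conditions.

By (5), (9) and (10),
$$\Phi_{t+1}-\Phi_t=\langle s_t-s^*,v_t\rangle+\Lambda_t^*(v_t).$$
By (13), (15) and Lemma 1,
$$\mathbb E_tv_t=\frac\beta n\Big(w_t-\frac{C_tw_t}{\sigma^2}\Big),\qquad s_t=n\,\mathbb E_{q_{s_t}}\phi+\frac{m_t}{\sigma^2}.\tag{16}$$
Consequently,
$$\langle s_t-s^*,\mathbb E_tv_t\rangle\le-\beta r_t+\frac\beta{n\sigma^2}\Big(\langle m_t,w_t\rangle+\langle s^*-s_t,C_tw_t\rangle\Big).$$
By Lemma 4(a,b), the bracket is at most $\sigma S(3\Phi_t+1)$. Our parameters satisfy
$$\frac\beta{n\sigma^2}\,\sigma S=\frac{\alpha B}{\sqrt{nN}}\le\frac1{3T}.\tag{17}$$
Hence
$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t-\beta r_t+\frac1{3T}+\mathbb E_t\Lambda_t^*(v_t).\tag{18}$$
Lemma 5, together with $\beta\le1/4$ and $\Gamma\ge1$, turns this into
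$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t-\frac34\beta r_t+\frac{2\Gamma}T.$$

Let $\rho:=(1+1/T)^{-1}$, so that $\rho^t\in[1/e,1]$ for $0\le t\le T$. Multiply by $\rho^t$, take expectations and sum. By Lemma 4(c), for every $0\le j\le T$,
$$\rho^j\,\mathbb E\Phi_{j+1}+\frac34\beta\sum_{t\le j}\rho^t\,\mathbb Er_t\le\Phi_1+2\Gamma\le K.\tag{19}$$
All terms on the left are non-negative. Taking $j=T$ gives $R_N\le4eK/(3\alpha)\le4K/\alpha$. For $n=\Gamma/H$ we have $K=4\Gamma$, which gives the second bound. ∎

*Proof of Theorem 1(b).* Now we may take $w_t=w$ for all $t$, and (19) gives $\mathbb E\Phi_t\le eK$. Set $\delta:=K/(\alpha N)$, so that $K/T=\beta\delta$, and write $\bar r_t:=\mathbb Er_t$.

Fix $j\le T$. For $t\ge j$, let $D_t:=\Lambda_t(s_j-s_t)\ge0$. Then $D_j=0$, and by (9),
$$D_{t+1}-D_t=\langle s_t-s_j,v_t\rangle+\Lambda_t^*(v_t).$$
By (16), (17) and Lemma 4(b),
$$\begin{aligned}\langle s_t-s_j,\mathbb E_tv_t\rangle&=\beta(r_j-r_t)+\frac\beta{n\sigma^2}\Big(\langle m_t-m_j,w\rangle+\langle s_j-s_t,C_tw\rangle\Big)\\&\le\beta(r_j-r_t)+\frac{\Phi_t+\Phi_j+2D_t+3/2}{3T}.\end{aligned}$$
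Add the bound of Lemma 5. Since $\frac{2e}3K+\frac34+\frac59\Gamma\le3K$, we get
$$\mathbb ED_{t+1}\le\Big(1+\frac1T\Big)\mathbb ED_t+\beta\big(\bar r_j-(1-\beta)\bar r_t+3\delta\big).$$
Define the weighted average $g_j:=\sum_{t=j}^T\rho^t\bar r_t\big/\sum_{t=j}^T\rho^t$. Multiplying the last inequality by $\rho^t$ and summing over $j\le t\le T$ gives $g_j-\bar r_j\le\beta g_j+3\delta$. So, for $j<T$,
$$g_{j+1}=g_j+\frac{\rho^j}{\sum_{t=j+1}^T\rho^t}(g_j-\bar r_j)\le g_j+\frac e{T-j}(\beta g_j+3\delta).$$

We have $\sum_{j<T}1/(T-j)\le\log(2T)\le\kappa$ and $\beta\kappa\le1/4$. Also, $\sum_{t=1}^T\rho^t=T(1-\rho^T)\ge T/2$, so (19) gives $g_1\le8\delta/3$. Unrolling the recursion,
$$\bar r_T=g_T\le e^{e/4}\Big(\frac83+3e\log(2T)\Big)\delta\le25\,\delta\log(2T).\qquad∎$$

*Proof of Theorem 2.* An observation is independent of the latent variable given the design. So (13), and hence (18), still hold. The argument for (14), now with $\mathrm{Cov}(z_{t,i})=C_t$, gives
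$$\mathbb E_t\|v_t\|^2_{C_t^{-1}}\le\beta^2r_t+\frac d{9T}.$$

For large steps, note that $\nabla^2U\preceq(1+\sigma^{-2})I$ and $\mathbb E\nabla U=0$. Lemma 3(b), applied to the translate of $\pi_{s_t}$ by $v$, and $C_t\preceq\sigma^2I$ give
$$\Lambda_t^*(v)\le\mathbb E[U(\theta+v)-U(\theta)]\le\tfrac12(1+\sigma^{-2})\|v\|^2\le\tfrac12(1+S^2N)\|v\|^2_{C_t^{-1}}.$$
Let $Z_i:=\|\theta_{t,i}-m_t\|_{C_t^{-1}}/\sqrt d$. Then $\mathbb E_tZ_i^2=1$ and $\|v_t\|_{C_t^{-1}}\le\max_iZ_i/(2\kappa')$. By (F3) and $\kappa'\ge2$,
$$\mathbb E_t\big[Z_i^2\,\mathbb I[Z_i>\kappa']\big]\le e^{1-\kappa'}(\kappa'^2+2\kappa'+2)\le4\kappa'^2e^{1-\kappa'}.$$
Steps with $\|v_t\|_{C_t^{-1}}>1/2$ therefore contribute at most $\frac12(1+S^2N)Be^{1-\kappa'}\le1/(4T)$ to $\mathbb E_t\Lambda_t^*(v_t)$. Lemma 3(a) covers the other steps. Since $\frac13+\frac14+\frac d9\le d$, inequality (18) becomes
$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t-\frac34\beta r_t+\frac dT.$$
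Summing as in (19) gives $R_N\le4(H+\Gamma+d)/\alpha$. ∎

## C The lower bound for direct fitting

*Proof of Theorem 3.* Let $\mathcal X:=\{0,\pm1,\dots,\pm d\}\times\{\pm1\}^d$, with features
$$\phi(0,v):=\frac v{d-1},\qquad\phi(\pm j,v):=\pm e_j\quad(1\le j\le d).$$
For $v\in\{\pm1\}^d$, set $f_v:=\frac12+\frac13\langle v,\phi(\cdot)\rangle$ and $x_v:=(0,v)$. Then $\langle v,\phi(x_v)\rangle=1+\frac1{d-1}$, while $\langle v,\phi(x)\rangle\le1$ for every other $x$. So $x_v$ is the unique optimum of $f_v$, with a gap of at least $1/(3d)$.

We claim that, if $x_v$ is absent from the data, the minimizer of (1) has $p_\theta(x_v)<2^{-d/2}$. By symmetry, take $v=(1,\dots,1)$. Write $J:=2^d$, and suppose that $p_\theta(x_v)\ge J^{-1/2}$.

Each feature vector $\pm e_j$ is shared by $J$ designs. Hence $e^{\langle\theta,\phi(x_v)\rangle}\ge J^{1/2}e^{\|\theta\|_\infty}$, that is,
$$\sum_j\theta_j\ge(d-1)\Big(\|\theta\|_\infty+\tfrac12\log J\Big).$$
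Every coordinate must then satisfy $\theta_j\ge\frac{d-1}2\log J>d$. This has two consequences.

- A design $x_{v'}$, where $v'$ has $r$ negative coordinates, has probability at most $J^{-r}p_\theta(x_v)$.
- The designs with feature $-e_j$ have total probability at most $J^{1/2}e^{-2\theta_j}p_\theta(x_v)\le p_\theta(x_v)/J$.

Summed over $v'\ne v$ and over $j$, these designs have probability at most $\big((1+1/J)^d-1+d/J\big)p_\theta(x_v)\le3d\,p_\theta(x_v)/J$. On them, $\langle v,\phi\rangle-1\ge-5/2$. On the designs with features $+e_j$, $\langle v,\phi\rangle=1$. For $d\ge10$, therefore,
$$\mathbb E_{p_\theta}\langle v,\phi\rangle-1\ge p_\theta(x_v)\Big(\frac1{d-1}-\frac{15d}{2J}\Big)>0.$$

The derivative of $-\log p_\theta(x_i)$ in direction $v$ is $\mathbb E_{p_\theta}\langle v,\phi\rangle-\langle v,\phi(x_i)\rangle$, which is thus positive for every $x_i\ne x_v$. The derivative of the penalty is $2\lambda\sum_j(\theta_j-\theta_{0,j})>0$. So $\theta$ is not a stationary point of (1), and the claim follows.

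Let $\xi_1,\dots,\xi_N$ be the distributions that the algorithm fixes in advance. Some $v$ satisfies $\sum_i\xi_i(x_v)\le N2^{-d}$. On the objective $f_v$, query $i$ is the first to equal $x_v$ with probability at most $2^{-d/2}+\xi_i(x_v)$. The optimum is therefore found with probability at most $2N2^{-d/2}\le1/2$. When it is not found, the regret is at least $N/(3d)$. ∎

## D Proofs for the applications

*Proof of Corollary 1.* Here $a_t=\Psi((f-\tau_t)/\sigma_\epsilon)$, where $\Psi$ is the standard normal distribution function. The Matérn RKHS is norm-equivalent to the Sobolev space of order $\nu+D/2>D/2$. This space is an algebra: $\|gh\|_k\le c\|g\|_k\|h\|_k$ for a constant $c$ (Strichartz, 1967).

Since $\Psi$ is entire, we can expand $a_t=b_0+\sum_{j\ge1}b_jf^j$. By Cauchy's estimates, $\sum_{j\ge1}|b_j|c^{j-1}$ is bounded by a constant $S$, uniformly over $|\tau_t|\le1$. Restriction to the grid does not increase RKHS norms. So Assumption 1 holds, with $x^*$ the best grid point.

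Since $|f|\le1$, the derivative of $b\mapsto\Psi((b-\tau_t)/\sigma_\epsilon)$ is bounded below by a positive constant on the range of $f$. The regret on $f$ against $x^*$ is therefore $O(R_N)$. Functions in the unit ball are uniformly $\frac12$-Hölder, so discretization adds $O(1)$ in total.

Finally, $H$ and $\kappa$ are logarithmic in $N$, and $\gamma_J=\tilde O(J^{D/(2\nu+D)})$ (Vakili et al., 2021). Appendix A and Theorem 1(a) give the result. ∎

*Proof of Corollary 2.* Take $\phi(x)=(e_{x_1},\dots,e_{x_M})$, and split $\theta$ into the corresponding blocks $\theta_j$. The function $A$ is a sum over blocks. So, for every $s$, the pairs $(\theta_j,x_j)$ are independent across positions.

Define $w_{t,j}(c):=\mathbb E_{x\sim q_{s_t}}f(x^{j\to c})\in[0,1]$, and let $w_t$ collect these entries. Then $\|w_t\|\le S$. By independence,
$$\mathrm{Cov}(\theta_j,f(x))=\mathrm{Cov}(\theta_j,w_{t,j}(x_j))=\mathrm{Cov}(\theta_j,\langle w_t,\phi(x)\rangle).$$
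By independence and (7),
$$\langle w_t,\phi(x^*)-\mathbb E\phi(x)\rangle=\mathbb E\sum_j\big(f(x^{j\to x_j^*})-f(x)\big)\ge r_t.$$
Thus (15) holds, and the proof of Theorem 1(a) applies. We may take $H=M\log|\mathcal V|$ and, by (8), $\Gamma=M|\mathcal V|\log(1+MN)$. Since $\kappa=H+\log N$, the stated bound follows. ∎
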